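# A Sharp Heterogeneity Threshold for Estimating Gumbel–Max Watermark Proportions from Pivotal Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai and Wang showed that the proportion of Gumbel–max watermarked tokens in a text can be estimated from $N$ pivotal statistics at the rate $N^{-\kappa}$, where $\kappa=\frac2\pi\arctan\sqrt\Delta$ and no token has probability above $1-\Delta$. We determine when this exponent can be improved, in terms of the number $m$ of distinct next-token distributions in the text, counted up to relabeling of tokens. These distributions are unknown, their alphabets have arbitrary finite size, and the failure probability is fixed below $1/2$. For fixed $m$, the minimax error has order $1\wedge\Delta^{-2m}N^{-1/2}$, so the parametric rate needs no side information. For fixed $\Delta$ and $m/\log N\to\alpha$, the minimax error is $N^{-\kappa+o(1)}$ if and only if
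$$\alpha\ge\alpha_c=\frac{\kappa}{\pi}\cot(\pi\kappa),$$
and it is polynomially smaller otherwise. In particular, $\pi^{-2}\log N$ distributions already give the worst-case exponent. The upper bounds use Blaschke products that vanish at the token probabilities. The lower bound at the threshold combines an equal-weight quadrature rule with a perfect bin packing of its nodes.

## 1 Introduction

A watermark lets a verifier ask how much of a document was written by a given language model. For the Gumbel–max watermark [AK23], the verifier usually keeps one number per token, the pivotal statistic. Chai and Wang [CW26] showed that, in the worst case, these numbers reveal the watermark proportion only at a nonparametric rate. Their lower bound lets the next-token prediction (NTP) distribution change along the text. We ask how much change is needed, and how far the rate improves when there is less.

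We work in their model. At position $t\in[N]$, the NTP distribution $P_t=(p_{t,w})_w$ lives on a finite alphabet of unknown size, and the key supplies independent uniform variables $U_{t,w}$. With probability $\varepsilon$, the token $w_t$ maximizes $(\log U_{t,w})/p_{t,w}$. Otherwise it is drawn from $P_t$ independently of the key. The verifier observes the independent pivots
$$Y_t=U_{t,w_t}\sim(1-\varepsilon)\,\mathrm{Unif}(0,1)+\varepsilon\sum_{w:\,p_{t,w}>0} p_{t,w}\,\mathrm{Beta}(1/p_{t,w},1).\tag{1}$$

Let $\mathcal P_\Delta$ be the class of finitely supported distributions whose largest probability is at most $1-\Delta$. The law (1) depends on $P_t$ only through its *profile*, the multiset of its nonzero probabilities. We call $(P_1,\dots,P_N)\in\mathcal P_\Delta^N$ a *$(\Delta,m)$-text* if at most $m$ profiles occur in it. The profiles, their frequencies and their positions are all unknown.

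Fix $\delta\in(0,1/2)$. The minimax error is
$$R_N(m)=\inf\Big\{\tau:\ \text{some }\hat\varepsilon(Y_{1:N})\text{ has }\mathbb P(|\hat\varepsilon-\varepsilon|>\tau)\le\delta\text{ for all }\varepsilon\in[0,1]\text{ and all }(\Delta,m)\text{-texts}\Big\}.$$
The pivotal problem of [CW26] is the case $m=N$.

### 1.1 Main Results

Throughout, put
$$\kappa=\frac2\pi\arctan\sqrt\Delta,\qquad \alpha_c=\frac\kappa\pi\cot(\pi\kappa)=\frac{(1-\Delta)\arctan\sqrt\Delta}{\pi^2\sqrt\Delta}<\frac1{\pi^2}.$$

**Finitely many profiles give a parametric rate.** For each fixed $m$, uniformly in $\Delta\in(0,1)$ and $N\ge1$,
$$R_N(m)\asymp_{m,\delta}1\wedge\Delta^{-2m}N^{-1/2}.\tag{2}$$
Thus the sample complexity at a small accuracy $\tau$ has order $\tau^{-2}\Delta^{-4m}$. The upper bound does not depend on the alphabet size, and the estimator does not need to know $m$. We also give a confidence interval that is valid for every text in $\mathcal P_\Delta^N$ and has length $O_{m,\Delta,\delta}(N^{-1/2})$, with probability $1-\delta$, on $(\Delta,m)$-texts.

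**The worst-case exponent appears at exactly $\alpha_c\log N$ profiles.** Fix $\Delta$ and $\delta$, and let $m_N/\log N\to\alpha\in[0,\infty]$. Then
$$
\begin{array}{ll}
R_N(m_N)=N^{-1/2+o(1)}&\text{if }\alpha=0,\\[2pt]
N^{-1/2+c}\le R_N(m_N)\le N^{-\kappa-c}\ \text{ for large }N&\text{if }0<\alpha<\alpha_c,\\[2pt]
R_N(m_N)=N^{-\kappa+o(1)}&\text{if }\alpha\ge\alpha_c,
\end{array}\tag{3}
$$
where $c=c(\alpha,\Delta)>0$. Theorem 4 gives explicit bounds on the exponent in the middle range, but we do not determine it exactly there.

The constant $\alpha_c$ has a simple origin. The pivot law is a mixture with atoms at the points $1-p_{t,w}$. Since probabilities sum to one, each profile contributes at most one to the Blaschke sum $\sum(1-x)$ over the atoms $x$. Two hypotheses therefore have a joint budget of $2m$. The extremal function of [CW26] has zeros whose Blaschke sum is asymptotically $2\alpha_c\log N$. We prove that an adversary needs this whole budget, and also that it suffices.

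### 1.2 Related Work

**Estimation of watermark proportions.** Li et al. [LWH+25] obtain a parametric rate with the help of auxiliary, purely watermarked samples. Chai and Wang remove this side information. We use their result in the following form [CW26, Theorem 1, as proved in Appendix A.3]: for universal constants $C,C'$,
$$R_N(N)\le C\big(\log(e/\delta)/N\big)^{\kappa}\quad\text{whenever }N\ge C'\log(e/\delta).\tag{4}$$
Their lower bound has an exponent of order $\sqrt\Delta$, about $3.2\kappa$ for small $\Delta$. The last line of (3) closes this gap as a by-product. The Laguerre expansion, the exponent $\kappa$, and the passage from the slit disk to a strip are theirs. Later papers give simultaneous lower confidence bounds [HZSX26] and prevalence bounds under editing [Ye26]. We know of no earlier minimax rates in terms of the number of profiles.

**Finite mixtures.** Our estimator is a relative of the denoised method of moments [WY20]. Rates for finite mixtures [HK18, WY20] and adaptation to finitely many atoms [ZV26] depend on the number of atoms. Here that number is unbounded even when $m=1$, and the Blaschke sum replaces it, as in the Müntz–Szász theorem. Polyanskiy and Wu [PW19] combine convex duality with the three-lines theorem to obtain sharp exponents for linear functionals. That duality needs a convex model, and mixtures of at most $m$ profiles are not a convex class.

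**Quadrature and bin packing.** Our equal-weight quadrature solves a Markov moment problem [KN77] by a Schur-type construction. Perfect packing of uniform and decreasing densities is classical [Kar82, Lou84], and [Rhe88] treats general distributions. The density we must pack is U-shaped and needs a separate argument.

### 1.3 Paper Organization

Section 2 presents the estimator and its guarantees. Section 3 gives the lower bounds and derives the threshold. Section 4 discusses what remains open. The appendices contain the remaining proofs and the classical facts we use.

### 1.4 Notation

Constants $C,c>0$ may change between lines and depend only on their subscripts. We write $\overline{\mathbb D}$ for the closed unit disk, $\|f\|_\infty$ for the supremum on it, and $\|\sum f_n\zeta^n\|_{H^2}^2=\sum|f_n|^2$. For a finitely supported signed measure $\sigma$ on $[0,1)$, put
$$M_n(\sigma)=\int x^n\,d\sigma,\qquad\|\sigma\|_2^2=\sum_{n\ge0}M_n(\sigma)^2,\qquad\|\sigma\|_*^2=\sum_{n\ge0}\frac{M_n(\sigma)^2}{(n+1)^2}.$$
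We apply $\|\cdot\|_*$ to sequences in the same way. Let $\phi_x$ be the density of $\mathrm{Beta}(1/(1-x),1)$, and let $\phi_\sigma=\int\phi_x\,d\sigma(x)$. Let $\ell_n(y)=L_n(-\log y)$, where $L_n$ is the Laguerre polynomial.

Set $a=\arctan\sqrt\Delta=\pi\kappa/2$ and $c_0=\cos2a=(1-\Delta)/(1+\Delta)$. Define
$$\mathsf z(u)=\frac{\cosh2u-c_0}{\cosh2u+c_0},\qquad\mathsf p(u)=1-\mathsf z(u)=\frac{2c_0}{\cosh2u+c_0}.$$
The map $\mathsf z$ sends the strip $|\operatorname{Im}u|\le\pi/4$ into $\overline{\mathbb D}$ and its edges to the unit circle. It maps $[0,\infty)$ increasingly onto $[\Delta,1)$, and $\mathsf z(ia)=0$. Under $\mathsf p$, Lebesgue measure on $(0,\infty)$ has an image with density
$$\nu(p)=\frac1{2p\sqrt{(1-s)(1+\Delta s)}},\qquad s=\frac p{1-\Delta}\in(0,1).\tag{5}$$
By Fact 2 in Appendix C,
$$W:=\int_0^\infty\mathsf p(u)\,du=2a\cot2a=\pi^2\alpha_c.$$

## 2 Estimation with Few Profiles

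Define two positive even functions on $\mathbb R$, where $*$ denotes convolution:
$$\varpi(u)=\frac2\pi\,\frac{\sin4a}{\cosh4u-\cos4a},\qquad\beta=\frac{16c_0^2}{\pi^2}\;\frac1{\cosh(4\,\cdot)+1}*\frac1{\cosh(4\,\cdot)+\cos4a}.$$
Put $\Gamma(\theta)=\int_{\mathbb R}\min\{\varpi,\theta\beta\}$.

**Theorem 1.** *Let $\Delta\in(0,1)$ and $\delta\in(0,1/2)$. There are an estimator $\hat\varepsilon$ and an interval $\hat I$, depending only on $Y_{1:N}$, $\Delta$ and $\delta$, with the following property. For every $m$, every $(\Delta,m)$-text and every $\varepsilon$, write $E=m(e/\Delta)^{2m}/\sqrt{\delta N}$. With probability at least $1-\delta$:*

*(a) $|\hat\varepsilon-\varepsilon|\le96E$;*

*(b) $\varepsilon\in\hat I$, and $\hat I$ has length at most $304E/\Delta$;*

*(c) $|\hat\varepsilon-\varepsilon|\le C_{\Delta,\delta}\,m^2e^{2m\theta}N^{-\kappa-\Gamma(\theta)/2}$ for every $\theta>0$.*

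To construct them, let $\mathcal M_m$ be the set of measures
$$\mu=(1-\varepsilon)\delta_0+\varepsilon\sum_{j=1}^m\pi_j\sum_{w:\,p_{j,w}>0}p_{j,w}\,\delta_{1-p_{j,w}},$$
where $\varepsilon\in[0,1]$, $(\pi_j)$ is a probability vector, and each $(p_{j,w})_w\in\mathcal P_\Delta$. Write $\varepsilon(\mu)=1-\mu(\{0\})$, and let $Z(\mu)\subset[\Delta,1)$ be the set of nonzero atoms. Then
$$\sum_{x\in Z(\mu)}(1-x)\le m.\tag{6}$$
For a $(\Delta,m)$-text, the average density of the pivots is $\phi_\mu$ for some $\mu\in\mathcal M_m$ with $\varepsilon(\mu)=\varepsilon$.

Let $\hat M_n=N^{-1}\sum_t\ell_n(Y_t)$ and $r=2/\sqrt{\delta N}$. Define the nested sets
$$I_j=\{\varepsilon(\mu'):\ \mu'\in\mathcal M_j,\ \|\hat M-M(\mu')\|_*<r\},\qquad j\ge1.$$
Take $\hat\varepsilon$ to be the midpoint of the convex hull of the first nonempty $I_j$. Take $\hat I$ to be the closed convex hull of $\bigcup_jI_j$. If all the sets are empty, take $\hat\varepsilon=0$ and $\hat I=[0,1]$. These quantities are measurable by separability.

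**Lemma 1.** *With probability at least $1-\delta$, we have $\|\hat M-M(\mu)\|_*<r$. Moreover, if $f$ is holomorphic near $\overline{\mathbb D}$, then*
$$\Big|\int f\,d\sigma\Big|\le\|\sigma\|_*\,(\|f\|_\infty+\|f'\|_\infty).\tag{7}$$

**Lemma 2.** *Let $Z\subset[\Delta,1)$ be a finite multiset with $\sum_{x\in Z}(1-x)\le2m$, and let $B(\zeta)=\prod_{x\in Z}\frac{x-\zeta}{1-x\zeta}$. Put $f=(1-\zeta)^2B$ and $G=\zeta(1-\zeta)^4B$. Then*
$$B(0)\ge(\Delta/e)^{2m},\qquad\|f\|_\infty+\|f'\|_\infty\le24m,\qquad\|G'\|_\infty+\|G''\|_\infty\le Cm^2.$$

Both lemmas are proved in Appendix A.1.

*Proof of Theorem 1(a) and (b).* Work on the event of Lemma 1. Then $\varepsilon\in I_m$, so the first nonempty set has index at most $m$. Every $\mu'$ appearing in any $I_j$ satisfies $\|\mu-\mu'\|_*\le2r$.

For (a), let $\mu'\in\mathcal M_m$ be such a measure. By (6), Lemma 2 applies to $Z=Z(\mu)\cup Z(\mu')$. Since $f$ vanishes on $Z$, (7) gives
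$$B(0)\,|\varepsilon(\mu')-\varepsilon|=\Big|\int f\,d(\mu-\mu')\Big|\le48mr.$$
This proves (a).

For (b), allow $\mu'$ to have any number of profiles. Apply Lemma 2 to two copies of $Z(\mu)$. Then $f\ge0$ on $[\Delta,1)$ and $f=0$ on $Z(\mu)$, so
$$B(0)\,(\varepsilon-\varepsilon(\mu'))\le\int f\,d(\mu'-\mu)\le48mr.$$
The function $f_-=(1-\zeta/\Delta)f$ is nonpositive on $[\Delta,1)$ and satisfies $\|f_-\|_\infty+\|f_-'\|_\infty\le52m/\Delta$. Hence
$$B(0)\,(\varepsilon(\mu')-\varepsilon)\le\int f_-\,d(\mu-\mu')\le104mr/\Delta.$$
Adding the two one-sided bounds proves (b). ∎

Placing a zero at every atom is too costly to locate the threshold. The next estimate uses the Blaschke budget more carefully.

**Proposition 1.** *If $\mu,\mu'\in\mathcal M_m$ and $\|\mu-\mu'\|_*\le\eta$, then for every $\theta>0$,*
$$|\varepsilon(\mu)-\varepsilon(\mu')|\le C_\Delta\,e^{2m\theta}\,(Cm^2\eta)^{2\kappa+\Gamma(\theta)}.$$

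See Appendix A.3 for the proof. Since $2\kappa+\Gamma(\theta)\le1$ by Lemma 6 in Appendix A.2, taking $\eta=2r$ proves Theorem 1(c).

When $m\sim\alpha\log N$, part (c) improves the exponent $\kappa$ by
$$\Psi(\alpha)=\sup_{\theta>0}\{\Gamma(\theta)/2-2\alpha\theta\}.$$

**Lemma 3.** *We have $\Psi(0)=\frac12-\kappa$, and $\Psi(\alpha)=0$ for $\alpha\ge\alpha_c$. For $0\le\alpha<\alpha_c$,*
$$\Psi(\alpha)\ge c_\Delta\,\frac{\alpha_c-\alpha}{\log\big(e\alpha_c/(\alpha_c-\alpha)\big)}.$$

The proof is in Appendix A.2.

## 3 Information-Theoretic Lower Bounds

Both lower bounds compare two mixtures of profiles, described through their prescribed tokens only. A *bin* is a finite, possibly empty, list of numbers in $(0,1-\Delta]$ with sum at most one. A *family* consists of bins $\mathsf b_j$ with weights $s_j\ge0$ and total weight $\varepsilon=\sum_js_j\in(0,1]$. Associate with it
$$V=(1-\varepsilon)\delta_0+\sum_js_j\sum_{p\in\mathsf b_j}p\,\delta_{1-p},\qquad D=1-V([0,1)).$$
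The missing mass $D$ will be carried by tokens of very small probability.

**Lemma 4.** *There is $c_\delta>0$ with the following property. Suppose two families have at most $m$ bins each, $\varepsilon_0\le1/2$, and, with the convention $0/0=0$,*
$$4\|V_1-V_0\|_2^2+2(D_1-D_0)^2/D_0\le c_\delta/N.$$
*Then $R_N(m)\ge|\varepsilon_1-\varepsilon_0|/2$.*

See Appendix B.1 for the proof.

### 3.1 Lower Bound for a Fixed Number of Profiles

**Theorem 2.** *For all $m,N\ge1$, $\Delta\in(0,1)$ and $\delta\in(0,1/2)$,*
$$R_N(m)\ge c_{m,\delta}\big(1\wedge\Delta^{-2m}N^{-1/2}\big).$$

*Proof.* If $\Delta>1/4$, use a single empty bin in each family, with weights $1/2$ and $1/2-\tau$. Lemma 4 allows $\tau\asymp_\delta N^{-1/2}$, which suffices.

If $\Delta\le1/4$, let $x_0=0$ and $x_i=\Delta(1+\frac{i-1}{2m})$ for $1\le i\le2m$. Consider the scaled divided difference
$$\sigma=\sum_{i=0}^{2m}\sigma_i\delta_{x_i},\qquad\sigma_i=\frac{\tau\,x_1\cdots x_{2m}}{\prod_{j\ne i}(x_i-x_j)}.$$
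We have $\sigma_0=\tau$, and $\sigma_i$ has sign $(-1)^i$. The weights do not depend on $\Delta$, so $\sum_i|\sigma_i|\le C_m\tau$.

The moments $M_n(\sigma)$ vanish for $n<2m$. For $n\ge2m$, the moment equals $\tau x_1\cdots x_{2m}$ times the complete homogeneous symmetric polynomial of degree $n-2m$ in $x_1,\dots,x_{2m}$. Therefore
$$\sum_n|M_n(\sigma)|=\tau\prod_{i=1}^{2m}\frac{x_i}{1-x_i}\le\tau(4\Delta)^{2m}.$$

For $i\ge1$, give the one-item bin $(1-x_i)$ the weight $|\sigma_i|$. Put it in family 1 if $i$ is even and in family 0 if $i$ is odd. Each family has $m$ bins, and $\varepsilon_0-\varepsilon_1=\tau$ because $M_0(\sigma)=0$. Also $V_1-V_0=(1-x)\sigma$.

This measure has total mass $M_0(\sigma)-M_1(\sigma)=0$, so $D_1=D_0$. Its norm satisfies $\|V_1-V_0\|_2\le2\tau(4\Delta)^{2m}$. Lemma 4 now applies with $\tau=c_{m,\delta}(1\wedge\Delta^{-2m}N^{-1/2})$. ∎

Together with Theorem 1(a), this proves (2).

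### 3.2 Lower Bound for Logarithmically Many Profiles

**Theorem 3.** *Fix $\Delta\in(0,1)$ and $\delta\in(0,1/2)$. If $m_N/\log N\to\alpha\in[0,\infty]$, then*
$$R_N(m_N)\ge N^{-\kappa-(1/2-\kappa)(1-\alpha/\alpha_c)_+-o(1)}.$$

The construction above spends one profile on each atom. To reach $\alpha_c$, many atoms must share a profile, and almost no probability may be wasted. This raises two difficulties. Atoms that share a profile must share its weight, so we need a quadrature rule with equal weights. The nodes of that rule must then fit into bins almost perfectly.

Below, $\sum''$ denotes a sum over $n=0,\dots,k$ whose first and last terms are halved.

**Proposition 2** (equal-weight quadrature). *Let $k\ge2$ be even, and put $\omega=\sqrt k$ and $\tau_k=e^{-a\omega}/(10k)$. There are points $0=u_0<\dots<u_k$ with $|u_n-n\pi/\omega|\le1/\omega$ such that*
$$\sigma^{(k)}=\sum{}''(-1)^n\,\mathsf p(u_n)\,\delta_{\mathsf z(u_n)}-\tau_k\delta_0\quad\text{satisfies}\quad\|\sigma^{(k)}\|_2\le\eta_k:=C_\Delta\,ke^{-\pi\omega/4}.$$

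**Proposition 3** (perfect packing). *Fix $\Delta$, and let $L\to\infty$. Let $\mathcal U\subset[0,\infty)$ be a finite set with at most $L|J|+2$ points in every interval $J$. Then the numbers $\mathsf p(u)$, $u\in\mathcal U$, can be placed in $(W+o(1))L$ bins, uniformly in $\mathcal U$.*

The proofs are in Appendices B.2 and B.3.

*Proof of Theorem 3.* The case $\alpha=0$ follows from Theorem 2 with $m=1$. Otherwise, fix $0<\rho<\min\{1,\alpha/\alpha_c\}$. Choose an even $k$ with $\omega=\frac{2\rho}\pi\log N+O(1)$. Then
$$\eta_k=N^{-\rho/2+o(1)},\qquad\tau_k=N^{-\rho\kappa+o(1)}.$$
Set $s=\sqrt{c_\delta/(12N)}\,/\eta_k=N^{-(1-\rho)/2+o(1)}$.

The even-indexed nodes and the odd-indexed nodes each satisfy the hypothesis of Proposition 3 with $L=\omega/(2\pi)$. We form two families.

- Family 0 packs the numbers $\mathsf p(u_n)$ with $n$ odd into bins of weight $s$.
- Family 1 packs those with $n$ even and $0<n<k$ into bins of weight $s$. It also has the one-item bins $(\mathsf p(u_0))$ and $(\mathsf p(u_k))$, each of weight $s/2$.

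Add one empty bin to each family, with weights chosen so that $\varepsilon_0=1/2$ and $\varepsilon_1=1/2+s\tau_k$. Since $s\log N\to0$, both empty bins have weight at least $1/4$ for large $N$.

The number of bins in each family is at most
$$(W+o(1))\frac\omega{2\pi}+3=(\rho\alpha_c+o(1))\log N,$$
which is at most $m_N$ for large $N$.

By construction, $V_1-V_0=s\sigma^{(k)}$ and $D_0\ge1/4$. Also $|D_1-D_0|=s|M_0(\sigma^{(k)})|\le s\eta_k$. The quantity in Lemma 4 is thus at most $12s^2\eta_k^2=c_\delta/N$, and
$$R_N(m_N)\ge s\tau_k/2=N^{-1/2+\rho(1/2-\kappa)+o(1)}.$$
Let $\rho$ increase to $\min\{1,\alpha/\alpha_c\}$. ∎

### 3.3 The Threshold

**Theorem 4.** *Fix $\Delta\in(0,1)$ and $\delta\in(0,1/2)$, and let $m_N/\log N\to\alpha\in[0,\infty]$. Put $e_N=\log(1/R_N(m_N))/\log N$ and $\Psi(\infty)=0$. Then*
$$\kappa+\Psi(\alpha)\le\liminf e_N\le\limsup e_N\le\kappa+\Big(\frac12-\kappa\Big)\Big(1-\frac\alpha{\alpha_c}\Big)_+.$$
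*In particular, (3) holds.*

*Proof.* The last inequality is Theorem 3. The first follows from Theorem 1(c) when $\alpha<\infty$, and from (4) when $\alpha=\infty$. Lemma 3 then gives (3). ∎

## 4 Discussion

**The source of the nonparametric rate.** Pivotal reduction alone does not force a slow rate, since a bounded number of profiles is compatible with the rate $N^{-1/2}$ on any alphabet. However, $\alpha_c<0.102$, and natural text has far more than $\alpha_c\log N$ profiles. For applications, the main message is therefore negative. A bound on the number of profiles cannot improve the exponent of [CW26] unless that bound is extremely small.

**The exponent below the threshold.** As $\alpha\uparrow\alpha_c$, our two bounds on the gain over $\kappa$ agree up to a factor of order $\log(1/(\alpha_c-\alpha))$. Finding the exact exponent on $(0,\alpha_c)$ remains open.

**Alphabet size and computation.** Our lower bounds complete each bin with many tokens of small probability. This is allowed in the pivotal model of [CW26], but we do not claim the same lower bounds for a fixed alphabet or under full observation. The estimator searches a nonconvex set, and we make no claim about its running time.

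## Appendix A. Remaining Proofs of Upper Bounds

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fact 1 gives $\mathbb E\hat M_n=M_n(\mu)$. We claim that $\int\ell_n^2\phi_x\le2$ for all $x\in[0,1)$. If $x\le1/2$, this holds because $\phi_x\le2$. If $x>1/2$, the bound $\ell_n(y)^2\le1/y$ gives $\int\ell_n^2\phi_x\le1/x<2$.

It follows that $\mathbb E\|\hat M-M(\mu)\|_*^2\le\frac2N\cdot\frac{\pi^2}6<\frac4N$. Markov's inequality proves the first assertion.

For (7), expand $f$ in its Taylor series. Cauchy–Schwarz gives $|\int f\,d\sigma|\le\|\sigma\|_*\|(\zeta f)'\|_{H^2}$, and the last factor is at most $\|f\|_\infty+\|f'\|_\infty$. ∎

*Proof of Lemma 2.* For $x\in[\Delta,1)$,
$$\frac{\log(1/x)}{1-x}\le\frac{\log(1/\Delta)}{1-\Delta}\le\log(e/\Delta).$$
Summing over $Z$ bounds $B(0)=\prod x$.

On $\overline{\mathbb D}$ we have $|1-\zeta|\le2|1-x\zeta|$. The factor $b_x=(x-\zeta)/(1-x\zeta)$ therefore satisfies
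$$|b_x|\le1,\qquad|b_x'|\le\frac{8(1-x)}{|1-\zeta|^2},\qquad|b_x''|\le\frac{32(1-x)}{|1-\zeta|^3}.$$
Hence $|1-\zeta|^2|B'|\le16m$ and $|1-\zeta|^4|B''|\le256m^2+128m$. The product rule gives $\|f\|_\infty\le4$, $\|f'\|_\infty\le4+16m$, and the bound on $G$. ∎

### A.2 Two Potentials and the Proof of Lemma 3

Put $g_0(u)=-\log|\tanh u|$.

**Lemma 5.** *For real $u,v$,*
$$g(u,v):=-\log\left|\frac{\mathsf z(v)-\mathsf z(u)}{1-\mathsf z(v)\mathsf z(u)}\right|=g_0(u-v)+g_0(u+v)\ge0.$$

*Proof.* The quotient equals
$$\frac{\cosh2v-\cosh2u}{\cosh2v+\cosh2u}=\tanh(v-u)\tanh(v+u).\qquad∎$$

**Lemma 6.** *We have $\int\varpi=1-2\kappa$ and $\int\beta=4\alpha_c$. For every real $v$,*
$$\int g(u,v)\varpi(u)\,du=-\log\mathsf z(v),\qquad\int g(u,v)\beta(u)\,du=\mathsf p(v).$$

*Proof.* Fact 2 gives $\int\varpi=1-4a/\pi=1-2\kappa$.

For the first potential, consider $b_{\mathsf z(v)}\circ\mathsf z$ on the strip $0\le\operatorname{Im}u\le\pi/4$. It is holomorphic near the closed strip and vanishes only at $\pm v$, which lie on the lower edge. Its modulus is one on the upper edge and tends to one at both ends. Its value at $ia$ is $\mathsf z(v)$. The equality case of Fact 3 gives the identity.

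For the second potential, Fact 2 gives the Fourier transforms
$$\hat{\mathsf p}(\xi)=2\pi\cot2a\,\frac{\sinh a\xi}{\sinh(\pi\xi/2)},\qquad\hat\beta(\xi)=\frac{\cot2a}2\,\frac{\xi\sinh a\xi}{\sinh^2(\pi\xi/4)},\qquad\hat g_0(\xi)=\frac\pi\xi\tanh\frac{\pi\xi}4.$$
Thus $2\hat g_0\hat\beta=\hat{\mathsf p}$, so $2g_0*\beta=\mathsf p$. This is the required identity because $\beta$ is even. Finally, $\hat\beta(0)=8a\cot(2a)/\pi^2=4\alpha_c$. ∎

*Proof of Lemma 3.* As $\theta\to\infty$, $\Gamma(\theta)$ increases to $1-2\kappa$, which gives $\Psi(0)$. Since $0\le\Gamma(\theta)\le4\alpha_c\theta$, we have $\Psi(\alpha)=0$ for $\alpha\ge\alpha_c$.

The definitions give $\beta(u)\le C_\Delta(1+|u|)e^{-4|u|}$ and $\varpi(u)\ge c_\Delta e^{-4|u|}$. So $\theta\beta(u)>\varpi(u)$ is possible only when $1+|u|\ge c_\Delta/\theta$. Consequently,
$$\Gamma(\theta)\ge\theta\big(4\alpha_c-C_\Delta e^{-c_\Delta/\theta}\big).$$
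Take $1/\theta=C'_\Delta\log(e\alpha_c/(\alpha_c-\alpha))$ with $C'_\Delta$ large. Then $\Gamma(\theta)/2-2\alpha\theta\ge\theta(\alpha_c-\alpha)$. ∎

### A.3 Proof of Proposition 1

Put $\sigma=\mu-\mu'$, and assume that $\tau=|\sigma(\{0\})|>0$. Let $B$ and $G$ be as in Lemma 2 for $Z=Z(\mu)\cup Z(\mu')$. Write $Z=\{\mathsf z(v_i)\}_i$, so that $\sum_i\mathsf p(v_i)\le2m$.

Define
$$K(\zeta)=\int\frac{d\sigma(x)}{\zeta-x},\qquad F=GK.$$
Since $G$ vanishes on the support of $\sigma$,
$$F(\zeta)=\int\frac{G(\zeta)-G(x)}{\zeta-x}\,d\sigma(x)=\int\!\!\int_0^1G'\big(x+s(\zeta-x)\big)\,ds\,d\sigma(x).$$
Thus $F$ is holomorphic near $\overline{\mathbb D}$, and $|F(0)|=\tau B(0)$. Applying (7) in the variable $x$, with Lemma 2, gives $\|F\|_\infty\le A:=Cm^2\eta$.

We next claim that
$$\int\log^+|K(\mathsf z(u))|\,\varpi(u)\,du\le C_\Delta.\tag{8}$$
By (5) and the bound $\varpi\le C_\Delta\mathsf p$, the image of $\varpi(u)\,du$ under $\mathsf z$ has density at most $C_\Delta(x-\Delta)^{-1/2}$ on $[\Delta,1)$. Fact 4, applied to $\mu$ and $\mu'$, shows that $\{x\in\mathbb R:|K(x)|>\lambda\}$ has length at most $8/\lambda$. Its mass under the image measure is therefore at most $C_\Delta\lambda^{-1/2}$. Integrating against $d\lambda/\lambda$ over $(1,\infty)$ proves (8).

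Let $\gamma=\min\{\varpi,\theta\beta\}$ and $H(u)=\log(|F(\mathsf z(u))|/A)\le0$. Fact 3 and the sign of $H$ give
$$\log\tau+\log B(0)-\log A=H(ia)\le\int H\varpi\le\int H\,(\varpi-\gamma).$$
On the real line,
$$H(u)\le-\sum_ig(u,v_i)+\log^+|K(\mathsf z(u))|-\log A.$$
Insert this bound, using $0\le\varpi-\gamma\le\varpi$ and (8). By Lemma 6, $-\sum_i\int g(u,v_i)\varpi(u)\,du=\log B(0)$, which cancels the same term on the left. Also $\int(\varpi-\gamma)=1-2\kappa-\Gamma(\theta)$. We obtain
$$\log\tau\le(2\kappa+\Gamma(\theta))\log A+\sum_i\int g(u,v_i)\gamma(u)\,du+C_\Delta.$$
Since $\gamma\le\theta\beta$, Lemma 6 bounds the sum by $\theta\sum_i\mathsf p(v_i)\le2m\theta$. ∎

## Appendix B. Remaining Proofs of Lower Bounds

### B.1 Proof of Lemma 4

Fix a small $d\in(0,1-\Delta)$. Complete each bin to a profile in $\mathcal P_\Delta$ by adding tokens of probability $d$ and at most one token of smaller probability. Under hypothesis $i$, use the proportion $\varepsilon_i$. Draw the $P_t$ independently from the completed bins of family $i$, with probabilities proportional to their weights. Every resulting sequence is a $(\Delta,m)$-text.

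Under this prior, the pivots are i.i.d. Their density is within total variation $d$ of $q_i=\phi_{V_i}+D_i\phi_{1-d}$. Since $q_0\ge\frac12+D_0\phi_{1-d}$,
$$\chi^2(q_1,q_0)\le4\|\phi_{V_1-V_0}\|_{L^2(0,1)}^2+\frac{2(D_1-D_0)^2}{D_0}.$$
By Fact 1 and Parseval's identity, $\|\phi_{V_1-V_0}\|_{L^2(0,1)}=\|V_1-V_0\|_2$. So the right side is at most $c_\delta/N$.

The two laws of $Y_{1:N}$ are therefore within total variation $\frac12\sqrt{e^{c_\delta}-1}+2Nd$. For small $c_\delta$ and $d$, this is less than $1-2\delta$. An estimator with error below $|\varepsilon_1-\varepsilon_0|/2$ at confidence $1-\delta$ would give a test with total error at most $2\delta$, which is impossible. ∎

### B.2 Proof of Proposition 2

We first solve a trigonometric moment problem with equal weights.

**Lemma 7.** *Let $k\ge2$, and let $y_1,\dots,y_{k-1}$ be real with $\sum_j|y_j|\le1/5$. There are $0=\theta_0<\dots<\theta_k=\pi$ with $|k\theta_n-n\pi|<1$ such that*
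$$\sum{}''(-1)^n\cos(j\theta_n)=y_j,\qquad1\le j<k.$$

*Proof.* Let $\|\cdot\|_1$ denote the sum of the absolute values of Taylor coefficients. It is submultiplicative. The function $b(\zeta)=\tanh(\sum_jy_j\zeta^j/j)$ satisfies $b(0)=0$ and $\|b\|_1\le\tan(1/5)<1/4$.

For a real polynomial $S=\sum_{j=1}^{k-1}S_j\zeta^j$, put $S^*(\zeta)=\zeta^kS(1/\zeta)$. Consider the map that sends $S$ to $b(1+S^*)$ truncated to degrees below $k$. It is a $\frac14$-contraction on these polynomials, so it has a fixed point with $\|S\|_1\le1/3$. For this $S$,
$$\tilde b:=\frac{S+\zeta^k}{1+S^*}=b+O(\zeta^k).$$

On the unit circle, $S+\zeta^k=\zeta^k\,\overline{(1+S^*)}$. Hence $\tilde b(e^{i\theta})=e^{i\Phi(\theta)}$, where
$$\Phi(\theta)=k\theta-2\arg(1+S^*(e^{i\theta})).$$
The function $\Phi$ is odd, with $\Phi(\pi)=k\pi$ and $|\Phi(\theta)-k\theta|\le2\arcsin(1/3)<1$. By continuity, choose $\theta_n$ with $\Phi(\theta_n)=n\pi$, taking $\theta_0=0$ and $\theta_k=\pi$. These points have the stated location and order. Put $\theta_{-n}=-\theta_n$.

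The polynomials $Q_\pm=1+S^*\pm(S+\zeta^k)$ have degree $k$ and constant term one. Among the $2k$ distinct points $e^{i\theta_n}$, $-k<n\le k$, the polynomial $Q_+$ vanishes at the $k$ points with $n$ odd. Likewise, $Q_-$ vanishes at the $k$ points with $n$ even. These are all their roots, so near the origin
$$\log\frac{Q_+}{Q_-}=\sum_{j\ge1}\frac{\zeta^j}j\sum_{-k<n\le k}(-1)^ne^{-ij\theta_n}=2\sum_{j\ge1}\frac{\zeta^j}j\sum{}''(-1)^n\cos(j\theta_n).$$
On the other hand,
$$\log\frac{Q_+}{Q_-}=\log\frac{1+\tilde b}{1-\tilde b}=2\sum_{j<k}\frac{y_j\zeta^j}j+O(\zeta^k).$$
Comparing coefficients proves the lemma. ∎

*Proof of Proposition 2.* Apply Lemma 7 with $y_j=\tau_k(\cosh(aj/\omega)-(-1)^j)$. This is allowed because $\sum_j|y_j|\le2k\tau_ke^{a\omega}=1/5$. Put $u_n=\omega\theta_n$ and $T=\pi\omega$. Then $|u_n-n\pi/\omega|\le1/\omega$.

Define the linear functional
$$\mathcal L(h)=\sum{}''(-1)^nh(u_n)-\tau_k\big(h(ia)-h(T)\big).$$
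It vanishes on $\cos(ju/\omega)$ for $1\le j<k$ by construction, and also on constants. For $j\ge k$, its value on $\cos(ju/\omega)$ is at most $k+2\tau_ke^{aj/\omega}$ in modulus.

Let $f$ be a real polynomial with $\|f\|_{H^2}\le1$, and set $h=\mathsf p\cdot(f\circ\mathsf z)$. Then
$$\int f\,d\sigma^{(k)}=\mathcal L(h)-\tau_kh(T).$$
The function $h$ is even and holomorphic near the closed strip $|\operatorname{Im}u|\le\pi/4$, and it decays exponentially there. We need two bounds that are uniform in $f$.

First, use $|f(\zeta)|^2\le1/(1-|\zeta|^2)$ and $1-|\mathsf z|^2=4c_0\operatorname{Re}\cosh2u/|\cosh2u+c_0|^2$. These give
$$|h(u)|^2\le\frac{c_0}{\operatorname{Re}\cosh2u}\le2e^{-2|\operatorname{Re}u|}\qquad(|\operatorname{Im}u|\le a).\tag{9}$$

Second, along either edge $u=x\pm i\pi/4$, the point $\mathsf z(u)$ traverses the unit circle once, and
$$\frac{|\mathsf p(u)|}{|\mathsf z'(u)|}=\frac{\sqrt{\sinh^22x+c_0^2}}{2\cosh2x}\le\frac12.$$
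So the integral of $|h|$ along either edge is at most $\frac12\int_0^{2\pi}|f(e^{i\theta})|\,d\theta\le\pi$. Shifting the contour gives
$$|\hat h(\xi)|\le\pi e^{-\pi|\xi|/4}.\tag{10}$$

Now periodize $h$. For $|\operatorname{Im}u|\le a$, Poisson summation gives
$$h_T(u):=\sum_{l\in\mathbb Z}h(u+2Tl)=\frac1{2T}\sum_{j\in\mathbb Z}\hat h(j/\omega)\cos(ju/\omega).$$
By (10) and $a<\pi/4$,
$$|\mathcal L(h_T)|\le\frac1\omega\sum_{j\ge k}e^{-\pi j/(4\omega)}\big(k+2\tau_ke^{aj/\omega}\big)\le C_\Delta\,ke^{-\pi\omega/4}.$$
By (9), we also have $|\mathcal L(h_T-h)|+|h(T)|\le Cke^{-T}$. Thus $|\int f\,d\sigma^{(k)}|\le C_\Delta ke^{-\pi\omega/4}$. The supremum of the left side over $f$ is $\|\sigma^{(k)}\|_2$. ∎

### B.3 Proof of Proposition 3

Call a measure $\lambda$ on $(0,y]$ *$y$-packable* if there is a finite measure $\Pi$ on finite lists of positive numbers with sum exactly $y$ such that
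$$\lambda(A)=\int\#\{\text{entries of the list in }A\}\,d\Pi\quad\text{for all Borel }A.$$
Necessarily $\Pi$ has total mass $y^{-1}\int p\,d\lambda(p)$. We say *packable* when $y=1$. Sums and mixtures with finite first moment preserve this property.

The next lemma is classical [Kar82, Lou84], and we include its short proof.

**Lemma 8.** *Lebesgue measure on $(0,x)$ is $y$-packable for every $y\ge x$. Hence every nonincreasing density on $(0,1)$ with finite first moment is packable.*

*Proof.* By scaling, take $y=1$. Choose $j\ge2$ with $1/j<x\le1/(j-1)$, and put $x'=2/j-x\in[0,1/j)$. The interval $(x',x)$ has midpoint $1/j$.

There are $j$ uniform variables on this interval with sum one. To construct them, rescale the interval to $(0,1)$ and use pairs $(U,1-U)$. If $j$ is odd, also use one triple $(U,\{U+\frac12\},1-\{2U\})$, where braces denote fractional parts. This packs $(x',x)$.

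Repeat with $x'$ in place of $x$. The integer $j$ increases at each step, so the intervals exhaust $(0,x)$. The last assertion follows by the layer-cake decomposition. ∎

**Lemma 9.** *For every $\Delta\in(0,1)$, the density $\nu$ in (5) is packable.*

*Proof.* For $b\in(0,1]$, define
$$\nu_b(p)=\frac1{2p\sqrt{1-p/b}},\qquad0<p<b.$$

**Step 1: reductions.** With $s=p/(1-\Delta)$,
$$\nu(p)-\frac{\nu_{1-\Delta}(p)}{\sqrt{1+\Delta}}=\frac{\Delta\sqrt{1-s}}{2p\,\sqrt{1+\Delta s}\,\sqrt{1+\Delta}\,\big(\sqrt{1+\Delta s}+\sqrt{1+\Delta}\big)}.$$
The right side is nonincreasing, so it is packable by Lemma 8. It remains to pack $\nu_b$ for each $b$.

Let $j=\lfloor1/b\rfloor$, so that $jb\in(1/2,1]$. If $\nu_{jb}$ is packable, then $\nu_b$ is $(1/j)$-packable by scaling. Joining $j$ copies of each list then shows that $\nu_b$ is packable. We may therefore assume $b>1/2$. Put $d=1-b$.

**Step 2: decomposition.** The density $\nu_b$ decreases up to $2b/3$ and then increases. Its minimum is $\nu_*=3\sqrt3/(4b)$. Write
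$$\nu_b=\nu_*\mathbf 1_{(d,b)}+\underbrace{(\nu_b-\nu_*)\mathbf 1_{(2b/3,b)}}_{\nu_{\rm top}}+\underbrace{(\nu_b-\nu_*)\mathbf 1_{(0,2b/3)}+\nu_*\mathbf 1_{(0,d)}}_{\nu_{\rm fill}}.$$
The first term is packed by pairs $(p,1-p)$. We will give each top item its own list and complete that list from $\nu_{\rm fill}$.

The total mass of $\nu_{\rm top}$ is
$$\operatorname{artanh}(1/\sqrt3)-\sqrt3/4=0.2254\ldots<0.23.$$
A top item of size $p$ leaves a gap $y=1-p\in(d,d+b/3)$. Let $\mathsf G(dy)=y\,\nu_{\rm top}(1-y)\,dy$ record the volume of the gaps. Then $\mathsf G((0,d])=0$, and
$$\mathsf G((0,y])\le0.23\min\{y,\,d+b/3\}.\tag{11}$$
Since $\nu_{\rm fill}$ is nonincreasing, it is a mixture of layers of unit volume:
$$\nu_{\rm fill}=\int\frac2{x^2}\,\mathbf 1_{(0,x)}\,\mathsf L(dx).$$

**Step 3: there are enough short layers.** We claim that
$$\mathsf G((0,y])\le\mathsf L((0,y])\quad\text{for all }y.\tag{12}$$
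For $y\le b/2$, put $w=\sqrt{1-y/b}\in[1/\sqrt2,1)$. The layers of the first summand of $\nu_{\rm fill}$ that have length at most $y$ have volume
$$\int_0^yp\,\big(\nu_b(p)-\nu_b(y)\big)\,dp=y\,\frac{3w-1}{4w(1+w)}\ge0.23\,y.$$
Here the fraction increases in $w$ and equals $0.2322\ldots$ at $w=1/\sqrt2$. With (11), this proves (12) for $y\le b/2$. The claim is trivial for $y\le d$.

For $y>\max\{b/2,d\}$, the second summand contributes a further volume $\nu_*d^2/2$. Hence
$$\mathsf L((0,y])\ge0.115\,b+0.64\,d^2/b\ge0.23\,(d+b/3).$$
The last step follows from $0.038\,b+0.64\,d^2/b\ge0.31\,d$, which is the arithmetic–geometric mean inequality. This proves (12).

**Step 4: filling the gaps.** By (12), the quantile coupling gives a measure on $\{(x,y):x\le y\}$ with second marginal $\mathsf G$ and first marginal at most $\mathsf L$.

For each coupled pair, Lemma 8 packs the layer $\frac2{x^2}\mathbf 1_{(0,x)}$ into lists of sum $y$, with total weight $1/y$. Append the entry $1-y$ to each of these lists. The gaps $y$ so filled have intensity $\mathsf G(dy)/y$, so the appended entries have exactly the density $\nu_{\rm top}$.

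The unused part of $\nu_{\rm fill}$ is a mixture of layers, and Lemma 8 packs it. ∎

*Proof of Proposition 3.* Let $\Pi$ pack $\nu$. Its total mass is $W$. Fix $h>0$, and let $J_i=[ih,(i+1)h)$. Choose $i_0$ with $\sum_{i>i_0}\mathsf p(ih)\le1$. Each cell $J_i$ contains at most $Lh+2$ points of $\mathcal U$.

Give each item from $J_0$ its own bin. The items from cells $J_i$ with $i>i_0$ have total size at most $Lh+2$. First-fit packing places them in at most $2(Lh+2)+1$ bins.

For the remaining items, draw $\lceil(1+h)WL\rceil$ independent lists from $\Pi/W$. A list has $h/W$ entries in $\mathsf p(J_i)$ on average. By the law of large numbers, for all large $L$ some outcome has at least $Lh+2$ entries in $\mathsf p(J_i)$ for every $i<i_0$.

Since $\mathsf p$ is decreasing, each such entry is at least as large as every item from $J_{i+1}$. Use these entries as slots for those items, and discard the unused slots. In total we have used at most $(1+h)WL+3hL+O(1)$ bins. Since $h$ is arbitrary, the proposition follows. ∎

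## Appendix C. Auxiliary Results

**Fact 1** ([AS64, Chapter 22]; see also [CW26, Appendix C]). The functions $\ell_n$ form an orthonormal basis of $L^2(0,1)$. They satisfy $|\ell_n(y)|\le y^{-1/2}$, and $\int_0^1\ell_n\phi_x=x^n$ for $x\in[0,1)$.

**Fact 2** ([GR07, §3.98]). Write $\hat f(\xi)=\int f(u)e^{-i\xi u}\,du$. For $q>0$ and $0<\varphi<\pi$,
$$\int_{\mathbb R}\frac{e^{-i\xi u}\,du}{\cosh qu+\cos\varphi}=\frac{2\pi\sinh(\varphi\xi/q)}{q\,\sin\varphi\,\sinh(\pi\xi/q)}.$$
The cases $\varphi=0$ and $\xi=0$ follow by continuity. Integrating the series $g_0(u)=2\sum_{n\text{ odd}}e^{-2n|u|}/n$ term by term gives $\hat g_0(\xi)=(\pi/\xi)\tanh(\pi\xi/4)$.

**Fact 3** (Poisson's inequality; [Ran95, Chapter 4]). For the strip $0<\operatorname{Im}u<\pi/4$, the harmonic measure at $ia$ has density $\varpi$ on the lower edge. Consequently, if $F$ is holomorphic near the closed strip and $|F|\le1$ on it, then
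$$\log|F(ia)|\le\int_{\mathbb R}\log|F(u)|\,\varpi(u)\,du.$$
Equality holds if, in addition, $F$ has no zeros in the open strip, $|F|=1$ on the upper edge, and $|F|\to1$ at both ends.

**Fact 4** (Boole's identity [Boo57]). If $\mu$ is a finitely supported probability measure on $\mathbb R$ and $\lambda>0$, then the set
$$\Big\{x\in\mathbb R:\Big|\int\frac{d\mu(y)}{x-y}\Big|>\lambda\Big\}$$
has Lebesgue measure $2/\lambda$.
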